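# Finding all well-conditioned eigenvectors of a symmetric tensor of fixed order in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric tensor can have exponentially many eigenvectors, and the power method can miss even a very stable one from all but an exponentially small fraction of starting points. We show that good conditioning alone is enough to find an eigenvector. Fix the number of modes, and scale the tensor so that some given balanced matrix representation of its polynomial has spectral norm at most one. We give a deterministic algorithm that lists, to accuracy $\eta$, every eigenvector whose projected Hessian has at most $d$ eigenvalues in $(-\kappa,\kappa)$. Saddle points are included. In dimension $n$ the cost is $\exp(\mathrm{poly}(\log n,d,1/\kappa,1/\eta))$ operations in exact arithmetic. In particular, only quasi-polynomially many eigenvectors are well conditioned in this sense, and an example shows that there can be $n^{\Omega(\log n)}$ of them. Under the same scaling, we obtain quasi-polynomial algorithms for tensors with few near-maximizers and for a rank-one tensor of constant strength obscured by a constant fraction of arbitrary noise. We also solve the Best Separable State problem in quasi-polynomial time when the witness is unique, meaning that product states orthogonal to it achieve less than half its value, by a constant margin.

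## 1. Introduction

Eigenvectors of a symmetric tensor are the critical points of a homogeneous polynomial on the unit sphere. The principal one gives the best symmetric rank-one approximation, which is used in Independent Components Analysis and in polynomial optimization [24]. In quantum information, the same optimization appears as the Best Separable State problem, which asks for the product state most likely to pass a given test [15].

There can be exponentially many eigenvectors [11], and finding the principal one is NP-hard [17]. The Shifted Symmetric Higher Order Power Method (SS-HOPM) [22] converges to some eigenvector. Newton methods [19] converge to any nondegenerate eigenvector from nearby. Semidefinite programming can produce all real eigenvalues [12], but no subexponential bound is known for that method.

O'Hara [24] studied a rank-one tensor plus arbitrary noise. He showed that, for small noise, the principal eigenvector is a stable fixed point of SS-HOPM over a wide range of shifts, and he left its basin of attraction open. That basin can be exponentially small (Section 5). This raises a question about algorithms in general: *does the stability of an eigenvector, a local property, help to find it when no good starting point is known?*

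Existing global algorithms measure error against the spectral norm of a matrix representing the polynomial. For Best Separable State with constant error, the best general bound in the literature is $\exp(\tilde O(\sqrt n))$ [7, 20]; see also [4]. Whether quasi-polynomial time suffices is an open question [7]. It does suffice under global restrictions: nonnegative coefficients [6], or tests that can be carried out by local measurements or satisfy related partial transpose conditions [9, 10, 26]. The algorithm of [21] finds the rank-one matrices in a subspace in polynomial time, for generically chosen subspaces of suitably bounded dimension.

We keep that spectral normalization and make no other global assumption. Our main result, Theorem 4, lists in quasi-polynomial time every eigenvector whose projected Hessian is bounded away from singular outside a few directions. Its cost does not depend on the basin, index or eigenvalue of the eigenvector. The exponent is very large, so this is a statement about complexity and not a practical method.

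Section 3 asks what conditioning implies about high tensor powers of an eigenvector. Section 4 turns the answer into a search. Section 5 applies the search to eigenvectors, rank-one approximation and Best Separable State.

Several tools are borrowed. Hamiltonians on symmetric tensor powers were used for tensor PCA by Hastings [16]. Their quadratic approximation is Bogoliubov's; see [23]. Low-rank approximation through Chebyshev polynomials follows the area-law literature [5]. Maximal correlation for quantum states and its behavior under tensor products are due to Beigi [8], and we use a symmetric variant. The concentration argument is that of Aida and Stroock [3], and the update rule is matrix multiplicative weights, as in [1]. Theorem 2 can be viewed as an approximate counterpart of the flat extension theorem [13].

## 2. Background and notation

Throughout, $\mathcal A$ is a real symmetric tensor with $m\ge3$ modes and dimension $n\ge3$. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $m$ and may change between occurrences. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Arithmetic and elementary functions are exact, and a Hermitian eigendecomposition is charged a polynomial cost.

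Contracting $i$ modes of $\mathcal A$ with $x$ gives $\mathcal Ax^i$. An *eigenpair* $(a,\lambda)$ is a real solution of $\mathcal Aa^{m-1}=\lambda a$ with $\|a\|=1$. Its *projected Hessian* [22] is
$$H_a=\big((m-1)\mathcal Aa^{m-2}-\lambda I\big)\quad\text{compressed to }a^\perp .$$
For $0<\kappa\le1$ and $d\ge 0$, we call $a$ **$(\kappa,d)$-regular** if at most $d$ eigenvalues of $H_a$ lie in $(-\kappa,\kappa)$.

A real matrix $M$ *represents* $\mathcal A$ if, for all $x$,
$$\mathcal Ax^m=\langle x^{\otimes\lceil m/2\rceil},\,M\,x^{\otimes\lfloor m/2\rfloor}\rangle .$$
The balanced unfolding of $\mathcal A$ is one choice, but others can have much smaller norm. For example, $\|x\|^4$ is represented by $I$, while its unfolding has norm $(n+2)/3$. A representation of least norm can be found by semidefinite programming.

**Standing assumption.** The input includes a representing matrix with $\|M\|\le1$.

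Then $|\mathcal Ax^m|\le1$ on the sphere, and by polarization the multilinear form of $\mathcal A$ has norm $O(1)$. The binomial theorem gives the following expansions.

**Lemma 1.** *Let $(a,\lambda)$ be an eigenpair, let $y\perp a$ with $\|y\|\le1/2$, and put $x=\sqrt{1-\|y\|^2}\,a+y$. Then*
$$\mathcal Ax^m=\lambda+\tfrac m2\,y^TH_ay+O(\|y\|^3),\qquad \mathcal Ax^{m-1}-(\mathcal Ax^m)x=H_ay+O(\|y\|^2).$$

A *state* on $N$ modes is a positive semidefinite matrix $\rho$ of trace one on $(\mathbb C^n)^{\otimes N}$. It is *exchangeable* if it commutes with all permutations of the modes. In that case $\rho_i$ denotes its partial trace onto $i$ modes, and $S_i=-\operatorname{tr}\rho_i\log\rho_i$. The next facts are standard [25].

**Lemma 2.**

(a) *For an exchangeable state, $S_{i+1}-S_i$ is nonincreasing in $i$ (strong subadditivity). Also $S_i\le i\log n$ and $\operatorname{tr}\rho_i^2\ge e^{-S_i}$.*

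(b) *For states $\rho$ and $\sigma\succ0$ and a nonzero orthogonal projector $\Pi$, data processing gives*
$$\operatorname{tr}\rho(\log\rho-\log\sigma)\ge \operatorname{tr}(\Pi\rho)\log\frac1{\operatorname{tr}(\Pi\sigma)}-\log2 .$$

(c) *For Hermitian $X,Y$, we have $\operatorname{tr}e^{X+Y}\le\operatorname{tr}e^Xe^Y$ (Golden–Thompson).*

## 3. Structure of well-conditioned eigenvectors

Let $\Pi$ be an orthogonal projector on $\ell$ modes, let $0<\epsilon\le1/100$, and let $1/\epsilon\le j<\ell$. We call a unit vector $a$ **$(j,\epsilon)$-rigid** for $\Pi$ if
$$\|\Pi a^{\otimes\ell}\|^2\ge1-\frac{\epsilon}{\log n},\qquad \operatorname{tr}\Big[\Pi\big((aa^*)^{\otimes(\ell-j)}\otimes I^{\otimes j}\big)\Big]\le e^{\epsilon j}. \tag{1}$$
So $\Pi$ accepts $a^{\otimes\ell}$. But once $\ell-j$ modes are set to $a$, it effectively allows only $e^{\epsilon j}$ of the $n^j$ dimensions in the remaining modes.

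**Theorem 1.** *Let $m=2r\ge4$ and $L=(d+2)\log n/(\kappa\epsilon)$. From $M,\kappa,d,\epsilon$ one can compute integers $1/\epsilon\le j<\ell\le L^C$ and $2\ell+1$ projectors on $\ell$ modes, in $n^{O(\ell)}$ operations, such that every $(\kappa,d)$-regular eigenvector is $(j,\epsilon)$-rigid for one of them.*

*Proof.* Replace $M$ by $(M+M^T)/2$ and compress it to the symmetric tensors. This preserves the polynomial and does not increase the norm. Choose, in this order and with sufficiently large constants,
$$\Delta=C\epsilon^{-1}\log n,\qquad j=\lceil CL^4\rceil,\qquad D=\lceil C(j\log n)^2\rceil,\qquad \ell=D^2 .$$

*Step 1: the projectors.* An orthonormal basis of $\mathbb R^n$ gives an orthonormal basis of the symmetric tensors, indexed by the number of times $n_i$ that each basis vector occurs. The annihilation operator $b_i$ lowers $n_i$ by one and multiplies by $\sqrt{n_i}$. For a tuple $J$ of indices, let $b_J$ be the product of the corresponding operators.

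For each multiple $\tilde\lambda$ of $1/\ell$ in $[-1,1]$, define on symmetric $\ell$-mode tensors
$$g_i=\ell^{1-r}\sum_{|I|=r-1,\ |J|=r}M_{iI,J}\,b_I^*b_J-\tilde\lambda b_i,\qquad K=\sum_ig_i^*g_i .$$
The operator $K$ does not depend on the basis. Let $\Pi$ be its spectral projector for $[0,\Delta]$, extended by zero on the orthogonal complement of the symmetric tensors.

Fix a $(\kappa,d)$-regular eigenpair $(a,\lambda)$, and take $|\tilde\lambda-\lambda|\le1/\ell$. For the analysis, use a basis $e_0=a,e_1,\dots,e_{n-1}$. Let $\mathsf N$ count the modes that lie in $a^\perp$, and let $P_i$ project onto the symmetric tensors with $\mathsf N\le i$.

*Step 2: linearization.* Forgetting $n_0$ identifies the range of $P_D$ with the first $D+1$ levels of the symmetric Fock space over $a^\perp$. When $g_i$ is applied to this range, each factor $b_0$ or $b_0^*$ acts diagonally, with entries $\sqrt\ell\,(1+O(D/\ell))$.

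Regard $g=(g_i)_i$ as one map into a direct sum. Group the terms of its double sum by the number $s$ of nonzero indices in $J$ and the number $t$ of nonzero indices in $I$. Apart from diagonal and binomial factors, each group is a composition of three maps:

- the map $\psi\mapsto(b_{J'}\psi)_{J'}$, over $s$-tuples of nonzero indices, of norm at most $D^{s/2}$;
- a submatrix of $M$, of norm at most one;
- the map $(\phi_{I'})\mapsto\sum b_{I'}^*\phi_{I'}$, over $t$-tuples of nonzero indices, of norm at most $(D+r)^{t/2}$.

The group therefore has norm $O\big(\sqrt\ell\,(D/\ell)^{(s+t)/2}\big)$. This is $O(\sqrt D)$ if $s+t=1$, and $O(1)$ if $s+t\ge2$.

For $s=t=0$ the coefficient is $(\mathcal Aa^{m-1})_i$, which equals $\lambda$ for $i=0$ and vanishes otherwise. This group cancels $-\tilde\lambda b_0$ up to $O(D/\sqrt\ell)=O(1)$. On the vector $a^{\otimes\ell}$, the same estimates hold with $1$ in place of $D$. Writing $K_D$ for the compression of $K$ to the range of $P_D$, we obtain
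$$\|K_D\|\le C_1D,\qquad \langle a^{\otimes\ell},Ka^{\otimes\ell}\rangle\le C_1 . \tag{2}$$
Markov's inequality and the choice of $\Delta$ now give the first condition in (1).

For $i\ge1$, the leading part of $g_i$ is $\gamma_i=\sum_{i'\ge1}(G_{ii'}b_{i'}+F_{ii'}b_{i'}^*)$, where
$$G_{ii'}=rM_{i0\dots0,\;i'0\dots0}-\lambda\delta_{ii'},\qquad F_{ii'}=(r-1)M_{ii'0\dots0,\;0\dots0}.$$
By the estimates above, the remainder $(g_i-\gamma_i)_{i\ge1}$ has norm $O(1)$. The matrices $G$ and $F$ are real symmetric, and $\|F\|_F\le r$ because $\|Ma^{\otimes r}\|\le1$. Differentiating $(\mathcal Ax^{m-1})_i=\langle e_i\otimes x^{\otimes(r-1)},Mx^{\otimes r}\rangle$ at $a$ shows that $G+F=H_a$.

Put $K_0=\sum_{i\ge1}\gamma_i^*\gamma_i+\mathsf N/D$. Since $\mathsf N/D\le1$ on the range of $P_D$, we have there, as quadratic forms,
$$K_D\succeq\tfrac12K_0-C . \tag{3}$$

*Step 3: counting low eigenvalues.* On the whole Fock space, write $b_i=(q_i+\mathrm ip_i)/\sqrt2$ in terms of position and momentum. The commutation relations give
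$$K_0=\tfrac12\big(q^TVq+p^TV'p\big)+\text{constant},$$
where $V=H_a^2+I/D$ and $V'=(H_a-2F)^2+I/D$. This is a harmonic oscillator. Its frequencies $\omega_i$ are the singular values of $V^{1/2}V'^{1/2}$. Its eigenvalues are $E_0+\sum_ik_i\omega_i$ with integers $k_i\ge0$, and $E_0\ge0$ because $K_0\succeq0$.

Every frequency is at least $1/D$. The matrix $2F$ has at most $16r^2/\kappa^2$ singular values above $\kappa/2$. Hence $H_a-2F$ has at most $d+16r^2/\kappa^2$ singular values below $\kappa/2$. It follows that all but $d'=2d+16r^2/\kappa^2$ frequencies are at least $\kappa^2/2$.

By (3) and the min-max principle, $K_D$ has no more eigenvalues below $\Delta+1$ than $K_0$ has below $4\Delta$. The latter number is at most
$$R=(4\Delta D+1)^{d'}\,n^{8\Delta/\kappa^2}.$$
Since $\log R\le CL^2\log(Lj)$, our choice of $j$ ensures $2R\le e^{\epsilon j}$.

*Step 4: from $K_D$ to $K$.* Let $T_h$ be the Chebyshev polynomial of degree $h=\lfloor D/(2m)\rfloor$, and set
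$$w(z)=T_h\Big(1+\frac{\Delta+1-z}{C_1D}\Big).$$
Then $|w|\le1$ on $[\Delta+1,C_1D]$. The bound $T_h(1+z)\ge\frac12(1+\sqrt{2z})^h$ gives $w\ge\frac12e^{c\sqrt D}$ on $[0,\Delta]$.

The operator $K$ changes $\mathsf N$ by less than $m$, and $j\le D/2$. Hence $w(K)P_j=w(K_D)P_j$, and
$$\Pi P_j=\big(\Pi\,w(K)^{-1}\big)\,w(K_D)P_j ,$$
with the inverse taken on the range of $\Pi$. The first factor has norm at most $2e^{-c\sqrt D}$. By Step 3, $w(K_D)$ is a contraction plus a matrix of rank at most $R$. So all but $R$ singular values of $\Pi P_j$ are at most $2e^{-c\sqrt D}$. All of them are at most one, and at most $n^j$ are nonzero. Therefore
$$\operatorname{tr}\Pi P_j=\|\Pi P_j\|_F^2\le R+4n^je^{-2c\sqrt D}\le2R\le e^{\epsilon j}.$$

Finally, $(aa^*)^{\otimes(\ell-j)}\otimes I^{\otimes j}$ is dominated by the projector onto $\mathsf N\le j$ in the full tensor space. That projector restricts to $P_j$ on symmetric tensors. This proves the second condition in (1). ∎

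The proof says nothing about $K$ far from $a^{\otimes\ell}$. The range of $\Pi$ may be huge, and most of it may correspond to no eigenvector at all. The next section shows that this does not matter.

## 4. Searching for rigid vectors

Let $\rho\succ0$ be an exchangeable state on $2k$ modes, split into two halves, and let $\sigma=\rho_k$. On the real space of Hermitian matrices on $k$ modes, define an inner product and an operator $T$ by
$$\langle Y,X\rangle_\sigma=\operatorname{tr}(\sigma^{1/2}Y\sigma^{1/2}X),\qquad \langle Y,TX\rangle_\sigma=\operatorname{tr}\rho(Y\otimes X).$$
Then $T$ is self-adjoint and $TI=I$. The *maximal correlation* $\mu(\rho)$ is the spectral radius of $T$ on $I^\perp=\{X:\operatorname{tr}\sigma X=0\}$. It is computed by one eigendecomposition.

Fix $\Pi,\ell,j,\epsilon$ as in the definition of rigidity, and put
$$u=\lceil\epsilon^{-1}\ell\log n\rceil,\qquad k=u^2 .$$
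We first show that a state which imitates (1) and has small maximal correlation determines a vector.

**Theorem 2.** *Let $\rho\succ0$ be exchangeable on $2k$ modes. Suppose that $\mu(\rho)\le1/2$ and*
$$\operatorname{tr}\Pi\rho_\ell\ge1-\frac{3\epsilon}{\log n},\qquad\operatorname{tr}\Pi(\rho_{\ell-j}\otimes I^{\otimes j})\le3e^{\epsilon j}. \tag{4}$$
*Then $\|\rho_1\|\ge1-15\epsilon$.*

*Proof.* Apply Lemma 2(b) to $\rho_\ell$ and $\rho_{\ell-j}\otimes(I/n)^{\otimes j}$. Its left side is $S_{\ell-j}+j\log n-S_\ell$, so (4) gives
$$S_\ell-S_{\ell-j}\le3\epsilon j+\epsilon j+\log6\le6\epsilon j .$$
By Lemma 2(a), each later increment of the entropy is at most $6\epsilon$. Thus for every $i\le u$,
$$S_i\le\ell\log n+6\epsilon u\le7\epsilon u,\qquad\text{so}\qquad\operatorname{tr}\rho_i^2\ge e^{-7\epsilon u}. \tag{5}$$

Take two copies, $\rho\otimes\rho$, and let $\xi_i$ swap mode $i$ of the first copy with mode $i$ of the second. These $2k$ operators commute and have eigenvalues $\pm1$. Their joint spectral distribution in $\rho\otimes\rho$ makes them exchangeable random signs, with $\mathbb E\prod_{i\in B}\xi_i=\operatorname{tr}\rho_{|B|}^2$. Let $U$ and $U'$ be the averages of the first and last $k$ signs, and let $\varphi(t)=\mathbb Ee^{tU}$.

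Expanding $\prod_{i\le u}(1+\xi_i)/2$ and using (5) gives a lower bound on the probability that the first $u$ signs are all $1$. Conditioning on $U$ gives an upper bound:
$$e^{-7\epsilon u}\le\Pr(\xi_1=\dots=\xi_u=1)\le\mathbb E\Big(\frac{1+U}2\Big)^u\le e^{-u/2}\varphi(u/2). \tag{6}$$

It remains to bound $\varphi$. Hermitian matrices on a tensor product form the real tensor product of the spaces of Hermitian matrices. So the correlation operator of $\rho\otimes\rho$ is $T\otimes T$, whose spectral radius on $I^\perp$ is at most $1/2$. Apply this to the matrix $W=e^{tU}$. Its inner product with $I$ is $\varphi(t)$. By Cauchy–Schwarz, its squared norm is at most $\operatorname{tr}(\sigma^{\otimes2}W^2)=\varphi(2t)$. Hence
$$\mathbb Ee^{t(U+U')}\le\tfrac12\varphi(t)^2+\tfrac12\varphi(2t).$$

Given $U+U'$, the first $k$ signs are a sample without replacement from all $2k$. Hoeffding's bound [18] for such samples gives $\varphi(2t)\le e^{2t^2/k}\,\mathbb Ee^{t(U+U')}$. Combining the two inequalities,
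$$(1-4t^2/k)\,\varphi(2t)\le\varphi(t)^2 .$$
For $t^2\le k/2$ this implies $\log\varphi(t)\le2\log\varphi(t/2)+2t^2/k$. Iterate, using $2^i\log\varphi(t/2^i)\to t\,\mathbb EU$, to get
$$\log\varphi(t)\le t\,\mathbb EU+4t^2/k .$$
Insert $t=u/2$ into (6). The result is $\mathbb EU\ge1-14\epsilon-2/u\ge1-15\epsilon$. Since $\mathbb EU=\operatorname{tr}\rho_1^2\le\|\rho_1\|$, the theorem follows. ∎

The conditions (4) are linear in $\rho$, but $\mu(\rho)\le1/2$ is not. We enforce it by branching on yes-or-no questions about the unknown vector. One of the two answers can occur only a few times, which keeps the search tree small.

**Theorem 3.** *From $\Pi,j,\epsilon$ one can compute, in $\exp((\ell\log n)^C)$ operations, a list of unit vectors with the following property. For every $a$ that is $(j,\epsilon)$-rigid for $\Pi$, some $x$ in the list has $|x^*a|^2\ge1-16\epsilon$.*

*Proof.* Put $\nu=n^{-3\ell}$ and $\delta_0=(\nu/n)^k/16$. Let $\Lambda$ apply the map $X\mapsto(1-\nu)X+\nu\operatorname{tr}(X)I/n$ to each of $2k$ modes. It is positive, unital, trace preserving, and self-adjoint for the trace inner product.

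We maintain an exchangeable state $\tau\succ0$, initially $I/n^{2k}$, and write $\rho=\Lambda(\tau)$. Note that $\sigma=\rho_k\succeq(\nu/n)^kI$. A *step* is a pair $(Z,\delta)$, with $Z$ Hermitian, $\|Z\|\le1$ and $0<\delta\le1$. It replaces $\tau$ by the state proportional to $\exp(\log\tau+\delta\bar Z)$, where $\bar Z$ is the average of $\Lambda(Z)$ over permutations of the modes. Matrices on fewer than $2k$ modes are extended by the identity.

Fix a rigid $a$, and let $\omega=(1-\nu)aa^*+\nu I/n$. Call a step *correct* if
$$\operatorname{tr}Z(\omega^{\otimes2k}-\rho)\ge2\delta .$$
The potential $-\langle a^{\otimes2k},(\log\tau)a^{\otimes2k}\rangle$ is nonnegative and starts at $2k\log n$. By Lemma 2(c) and the bound $e^z\le1+z+z^2$ for $|z|\le1$, a step changes the potential by at most
$$-\delta\operatorname{tr}(Z\omega^{\otimes2k})+\delta\operatorname{tr}(Z\rho)+\delta^2 .$$
So a correct step lowers it by at least $\delta^2$.

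At each node of the search, use the first of the following cases that applies.

1. *The first inequality in (4) fails.* Take the step $(\Pi,\delta_0)$.

2. *The second inequality in (4) fails.* Take the step $(-n^{-j}\Pi',\delta_0)$, where $\Pi'$ is the partial trace of $\Pi$ over its last $j$ modes.

3. *We have $\mu(\rho)>1/2$.* Find $X$ with $\operatorname{tr}\sigma X=0$, $\|X\|=1$ and $TX=\theta X$, where $|\theta|>1/2$. After changing the sign of $X$ if necessary, there is a unit vector $v$ with $\theta Xv=|\theta|v$. Put $Y=\sigma^{-1/2}vv^*\sigma^{-1/2}$. Branch into a *long* step and a *short* step, respectively
$$\Big(I\otimes X,\ \frac18\Big)\qquad\text{and}\qquad\Big(\frac{Y\otimes(I/4-X)}{2\|Y\|},\ \delta_0\Big).$$

4. *Otherwise,* add a top unit eigenvector $x$ of $\rho_1$ to the list, and take the step $(-xx^*,\delta_0)$.

We claim that each node either has a correct step or lists a vector with $|x^*a|^2\ge1-16\epsilon$.

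The state $\omega^{\otimes\ell}$ is a mixture giving weight at least $1-\ell\nu$ to $(aa^*)^{\otimes\ell}$, and $\ell\nu\le\min(\epsilon/\log n,\,n^{-j})$. By (1), the quantity $\operatorname{tr}Z(\omega^{\otimes2k}-\rho)$ is at least $\epsilon/\log n$ in case 1 and at least $n^{-j}$ in case 2. Both exceed $2\delta_0$.

In case 3, the long step is correct if $\operatorname{tr}X\omega^{\otimes k}\ge1/4$. Otherwise $Y\otimes(I/4-X)$ has nonnegative expectation in $\omega^{\otimes2k}$, because $Y\succeq0$. Its expectation in $\rho$ is
$$\tfrac14\operatorname{tr}\sigma Y-\langle Y,TX\rangle_\sigma=\tfrac14-|\theta|<-\tfrac14 .$$
Since $\|Y\|\le(n/\nu)^k$, the short step is then correct.

In case 4, Theorem 2 gives $x^*\rho_1x\ge1-15\epsilon$. If $|x^*a|^2<1-16\epsilon$, then $x^*(\rho_1-\omega)x\ge\epsilon-\nu\ge2\delta_0$, so the step is correct. This proves the claim.

A path of correct steps has at most $N_0=2k\log n/\delta_0^2$ steps, of which at most $N_1=128k\log n$ are long. It must therefore end at a node that lists a suitable $x$. The algorithm visits all nodes within these two limits, which do not depend on $a$. A node is determined by its depth and the positions of its long steps. So there are at most
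$$(N_0+2)^{N_1+2}=\exp\big(O(k^2\ell\log^2n)\big)$$
nodes, and each costs $n^{O(k)}$ operations. Finally, $k=O(\ell^4\log^2n)$ because $1/\epsilon\le\ell$. ∎

## 5. Application to eigenvectors and rank-one approximation

We can now prove the main result.

**Theorem 4.** *Let $m\ge3$, and let $M$ represent $\mathcal A$ with $\|M\|\le1$. Given $M$, $d\ge0$ and $\kappa,\eta\in(0,1]$, a deterministic algorithm uses*
$$\exp\left(\Big(\frac{(d+2)\log n}{\kappa\eta}\Big)^C\right)$$
*operations and returns a list of real unit vectors. Every $(\kappa,d)$-regular eigenvector of $\mathcal A$ is within distance $\eta$ of a vector in the list.*

*Proof.* For even $m$, put $\epsilon=\eta^2/100$ and apply Theorem 3 to each projector of Theorem 1. Replace each listed $x$ by $\pm y$, where $y$ is a top unit eigenvector of the real state $B=\operatorname{Re}(xx^*)$.

If $a^TBa=|x^*a|^2\ge1-16\epsilon$, then the other eigenvalues of $B$ are at most $16\epsilon$. Hence $(a^Ty)^2\ge1-32\epsilon$, and $\min\|a\pm y\|^2\le64\epsilon\le\eta^2$.

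For odd $m$, use the polynomial $t\,\mathcal Ax^m$ on $\mathbb R^{n+1}$. It has even degree and is represented by $M$ padded with zeros. At the point $(x,t)=(z\sin\theta,\cos\theta)$ with $\|z\|=1$, it equals $\cos\theta\sin^m\theta\cdot\mathcal Az^m$. Let $\theta_*\in(0,\pi/2)$ maximize $\cos\theta\sin^m\theta$.

Then $z=a$, $\theta=\theta_*$ is a critical point on the sphere. Its projected Hessian is block diagonal, with a $1\times1$ block and a block $c_mH_a$, where $c_m>0$ depends only on $m$. This point is therefore $(c\kappa,d+1)$-regular. Apply the even case with accuracy $c\eta$, drop the last coordinate, and normalize. ∎

The list may contain extra vectors. When $d=0$, Lemma 1 shows that a regular eigenvector is at distance at least $c\kappa$ from every other eigenvector. Taking $\eta=c\kappa/3$, we find that **the number of $(\kappa,0)$-regular eigenvectors is at most $\exp((2\log n/\kappa)^C)$**. So if $\mathcal A$ has exponentially many eigenvectors, nearly all of them are ill conditioned at this scale.

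Exponential dependence on $d$ and on $1/\kappa$ is unavoidable. The polynomial $(x_1^2+\dots+x_{d+1}^2)^2$ has a $d$-dimensional sphere of $(1,d)$-regular eigenvectors. For $\sum x_i^4$, each of the $2^s\binom ns$ normalized sign vectors with $s$ nonzero entries is $(1/s,0)$-regular. The next theorem shows that quasi-polynomial dependence on $n$ is also necessary. It uses the stabilizer test of Gross, Nezami and Walter [14].

**Theorem 5.** *For $m=12$ and $n=2^q$, there is a tensor with $\|M\|=1$ that has at least $2^{q(q+1)/2}$ eigenvectors which are $(1,0)$-regular and at pairwise distance at least one.*

*Proof.* Let $W$ range over the $q$-fold tensor products of the Pauli matrices $I,X,Y,Z$, and set $M=n^{-1}\sum_WW^{\otimes6}$. Up to reordering factors, $M$ is the $q$-th tensor power of
$$\tfrac12\big(I+X^{\otimes6}+Z^{\otimes6}-X^{\otimes6}Z^{\otimes6}\big).$$
The involutions $X^{\otimes6}$ and $Z^{\otimes6}$ commute, so this real symmetric matrix has eigenvalues $\pm1$. Thus $\|M\|=1$, and $\mathcal Ax^{12}=n^{-1}\sum_W(x^TWx)^6$.

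For a polynomial $Q$ of degree at most two on $\mathbb F_2^q$ with $Q(0)=0$, let $a$ have entries $n^{-1/2}(-1)^{Q(z)}$. Distinct such polynomials differ on at least a quarter of the points. This gives the number and spacing of the vectors.

Each $a$ is a stabilizer state. It is fixed by a group of $n$ matrices $\pm W$ whose average is $aa^T$, and $a^TWa=0$ for all other $W$. For $x$ as in Lemma 1 and $W'$ in this group,
$$x^TW'x=1-\|y\|^2+y^TW'y,$$
and the last term averages to zero over the group. The other $W$ contribute only at sixth order in $y$. Hence $\mathcal Ax^{12}=1-6\|y\|^2+o(\|y\|^2)$. So $a$ is an eigenvector and $H_a=-I$. ∎

We turn to three situations in which regularity can be deduced. The first concerns large eigenvalues, and the second tensors with few near-maximizers. The third is the model of [24], where noise is measured by $\beta(\mathcal E)=(m-1)\max_{\|x\|=1}\|\mathcal Ex^{m-2}\|$.

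**Theorem 6.** *Assume $\|M\|\le1$ and $0<\kappa\le1/4$.*

(a) *If $M$ is the balanced unfolding of $\mathcal A$, then every eigenvector with $|\lambda|\ge2\kappa$ is $(\kappa,m^2/\kappa^2)$-regular.*

(b) *There is a constant $C_0$, depending only on $m$, with the following property. Suppose the unit vectors at which $\mathcal Ax^m$ is within $C_0\kappa^3$ of its maximum can be covered by $N$ balls of radius $\kappa$. Then every maximizer is $(\kappa,\log_2N)$-regular.*

(c) *Suppose $\mathcal A=\lambda a^{\otimes m}+\mathcal E$, where $\|a\|=1$, $|\lambda|\ge8\kappa$ and $\beta(\mathcal E)\le|\lambda|/4$. Then every principal eigenvector is $(\kappa,0)$-regular.*

*Proof.* (a) The matrix $\mathcal Aa^{m-2}$ is obtained from $Ma^{\otimes\lfloor m/2\rfloor}$ by further contractions with $a$. Its Frobenius norm is therefore at most one. An eigenvalue of $H_a$ in $(-\kappa,\kappa)$ corresponds to an eigenvalue of the compression of $\mathcal Aa^{m-2}$ of magnitude at least $\kappa/(m-1)$. There are at most $m^2/\kappa^2$ of these.

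(b) At a maximizer $a$, let $V$ be spanned by the eigenvectors of $H_a$ with eigenvalues in $(-\kappa,\kappa)$. By Lemma 1, each $y\in V$ with $\|y\|\le2\kappa$ gives a point within $C_0\kappa^3$ of the maximum. Projecting the cover onto $V$, we cover a ball of radius $2\kappa$ by $N$ balls of radius $\kappa$. Comparing volumes gives $N\ge2^{\dim V}$.

(c) Let $(x_p,\lambda_p)$ be a principal eigenpair at angle $\theta$ to $a$, and write $\beta=\beta(\mathcal E)$. Theorem 1 of [24] states that
$$|\lambda_p|\ge|\lambda|-\frac\beta{m-1},\qquad|\cos\theta|^m\ge1-\frac{2\beta}{(m-1)|\lambda|}.$$
For a unit $y\perp x_p$ we have $(a^Ty)^2\le\sin^2\theta\le1-|\cos\theta|^m$. Hence $(m-1)|y^T(\mathcal Ax_p^{m-2})y|\le3\beta$. Every eigenvalue of $H_{x_p}$ then has magnitude at least $|\lambda|-\beta/2-3\beta\ge|\lambda|/8$. ∎

In each case Theorem 4 lists the eigenvectors concerned. For fixed $\kappa$ and $\eta$, the cost is quasi-polynomial in $n$, or in $nN$ in case (b). In (b) and (c), the best vector in the list attains the optimal value up to $O(\eta^2)$. Part (b) shows that, at fixed accuracy, maximization can require more than quasi-polynomial time only when near-maximizers are extremely numerous.

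Part (c) holds in cases where SS-HOPM needs exponentially many random starts. For even $m$ and a small constant $b>0$, take
$$\mathcal Ax^m=(a^Tx)^m+b\|x_\perp\|^m,$$
where $x_\perp$ is the component of $x$ orthogonal to $a$. This has a representation of norm one. An SS-HOPM step with shift $\alpha\ge0$ normalizes $\mathcal Ax^{m-1}+\alpha x$, so it multiplies $|a^Tx|/\|x_\perp\|$ by
$$\frac{(a^Tx)^{m-2}+\alpha}{b\|x_\perp\|^{m-2}+\alpha}.$$
The basin of $\pm a$ therefore lies in the set $(a^Tx)^{m-2}>b\|x_\perp\|^{m-2}$, which has measure $e^{-\Omega(n)}$.

The scaling in (c) is a real restriction. For Gaussian noise, $\|M\|$ exceeds $\beta(\mathcal E)$ by a power of $n$, and the theorem gives nothing useful at a constant signal-to-noise ratio.

Theorem 4 also solves polynomial systems. If $r\ge2$ and $\|Q\|\le1$, each real unit zero of $Qx^{\otimes r}$ is an eigenvector for the polynomial $\|Qx^{\otimes r}\|^2$. Its projected Hessian is $J^TJ/r$, where $J$ is the Jacobian on the tangent space. So all zeros at which the least singular value of $J$ is at least $1/\mathrm{polylog}(n)$ can be listed, to inverse polylogarithmic accuracy, in quasi-polynomial time. No genericity is needed.

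Our last application is to Best Separable State. The notion of a unique witness is the product-state analogue of the one in [2].

**Theorem 7.** *Let $0\preceq P\preceq I$ act on $\mathbb C^n\otimes\mathbb C^n$, and let $h$ be the maximum of $v^*Pv$ over unit product vectors $v$. Suppose that some unit product vector has value at least $p_1$, and that every unit product vector orthogonal to it has value at most $p_0$, where $\gamma=p_1-2p_0>0$. Given $P$, $\gamma$ and $\eta\in(0,1]$, one can find a unit product vector of value at least $h-\eta$ in $\exp((2\log n/(\gamma\eta))^C)$ operations.*

*Proof.* Identify $z=(x,y)\in\mathbb C^{2n}$ with a vector in $\mathbb R^{4n}$, and put
$$f(z)=4\,\langle x\otimes y,\,P(x\otimes y)\rangle .$$
The matrices taking the real vector $z$ to $x$ and to $y$ have norm $\sqrt2$. So $f$ has an explicit real representation of norm at most $16$. Its maximum on the sphere is $h$. This is attained at $z_*=(a',b')/\sqrt2$, where $a'\otimes b'$ is an optimal product of unit vectors.

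Let $a\otimes b$ be the product vector in the hypothesis. Consider directions $(u,w)/\sqrt2$ with $u\perp a,a'$ and $w\perp b,b'$. In such a direction, the quadratic part of $f(z)-h\|z\|^4$ at $z_*$ is
$$\|P^{1/2}(u\otimes b'+a'\otimes w)\|^2+2\operatorname{Re}\langle a'\otimes b',P(u\otimes w)\rangle-h(\|u\|^2+\|w\|^2).$$

Both $u\otimes b'$ and $a'\otimes w$ are orthogonal to $a\otimes b$. So the first term is at most $2p_0(\|u\|^2+\|w\|^2)$. The bilinear form in the second term has Frobenius norm at most one. After at most $4/\gamma^2$ further complex linear conditions on $u$, its spectral norm is at most $\gamma/2$.

Since $h\ge p_1$, the whole expression is at most $-\frac\gamma2(\|u\|^2+\|w\|^2)$ on a real subspace of codimension $O(\gamma^{-2})$. By the min-max principle, $z_*$ is $(c\gamma,C\gamma^{-2})$-regular for $f/16$.

Theorem 4 and Lemma 1 now give a unit vector $z$ with $f(z)\ge h-\eta$. As $4\|x\|^2\|y\|^2\le1$, normalizing $x$ and $y$ yields a product vector of value at least $f(z)$. If $x$ or $y$ is zero, then $f(z)=0$ and any product vector will do. ∎

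This answers the quasi-polynomial-time question of [7] for tests with a unique witness in the stated sense. For witnesses of $q$ qubits and $\gamma,\eta\ge1/\mathrm{poly}(q)$, the cost is $2^{\mathrm{poly}(q)}$. The general bounds of [7, 20] are doubly exponential in $q$.

## 6. Conclusion

For tensors of fixed order, an eigenvector that is well conditioned relative to a representing matrix can be found in quasi-polynomial time, however small its basin under the power method. Conditioning limits the growth of entropy along tensor powers, and that limit is enough to recover a vector. Theorem 5 shows that listing all such eigenvectors cannot be done in polynomial time in general.

Three questions remain. We have not tried to optimize the power of $\log n$, and the true number of well-conditioned eigenvectors may be $n^{O(\log n)}$. We do not know a practical iteration with a comparable guarantee. Finally, the dependence on $d$ is necessary for listing but may not be necessary for optimization. Removing it there would give a quasi-polynomial algorithm for Best Separable State in general, which we have not obtained.
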